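\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\oS}{\overline{S}}
\newcommand{\uS}{\underline{S}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Spectral Entropy Rates and the Cost of Redistributing Stationary Quantum Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral conditional entropy rates bound the cost of quantum state redistribution for arbitrary sources. We determine the exact cost for every stationary source with finite-dimensional sites, for one-way protocols that have unlimited shared entanglement and must preserve a purification of the whole block. It is not in general the cost of the worst ergodic component. The components are grouped by the G\'acs--K\"orner common part of two marginals, and two spectral rates are evaluated separately on each group. A mixture of i.i.d.\ sources, each of arbitrarily small cost, can therefore be incompressible. We also obtain the limiting fidelity at all but countably many rates, and a single-letter formula for the cost of redistributing all states on the tensor powers of a subspace. In both settings, one backward message of sublinear length removes the excess cost.
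\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{or} memoryless quantum sources, conditional mutual information is a communication cost. In state redistribution Alice holds $AC$, Bob holds $B$, and $C$ must be moved to Bob while a purification on $RABC$ is preserved. With free entanglement, the optimal number of qubits per copy is \cite{dy,yd}
\begin{equation}
\tfrac12 I(C:R|B)=\tfrac12\big[S(C|A)+S(C|B)\big].
\label{eqn:iid}
\end{equation}

The information spectrum method \cite{han,nh} replaces entropies by upper and lower rates, defined for any sequence of states. Bowen \& Datta \cite{bd} developed the quantum rates for entropy, conditional entropy and mutual information, but did not define one for conditional mutual information. Their rates do supply a candidate, $\oS(C|A)+\oS(C|B)$. By duality \cite{dr,tcr} this is the gap in their strong subadditivity relation $\uS(C|BR)\leq\oS(C|B)$. It takes the worst case of each term of (\ref{eqn:iid}) separately, which is the step that turns their chain rules into inequalities. One would expect an operational rate to follow the worst case of the sum instead. We ask which of the two governs redistribution.

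Half the sum of the two rates is achievable, by the one-shot bound of Berta, Christandl \& Touchette and of Datta, Hsieh \& Oppenheim \cite{bct,dho}. The authors of \cite{bct} suggested improving it with embezzling states, and better one-shot upper bounds appear in \cite{ajw,abjnt}. When $B$ is trivial, the quantum reverse Shannon theorem \cite{qrst,bcr} shows that embezzling states make arbitrary inputs no more expensive than the worst i.i.d.\ input. Universal protocols are also known for merging \cite{bbj,universal}, and redistribution of type-constrained de Finetti states is used in \cite{ddpt}. Feedback does not change the i.i.d.\ rate \cite{bct}, although it can improve the strong converse exponent \cite{renyi}. We know of no earlier determination of the rate for general stationary sources with side information at both ends.

We show that neither candidate is correct in general, and find the one-way entanglement-assisted rate of every stationary source with finite-dimensional sites. The source must first be conditioned on the common part \cite{gk} of the $AC$ and $BC$ marginals of its ergodic component. After this conditioning the sum of the two spectral rates is exact (Proposition \ref{rate}). The same mechanism gives the limiting fidelity (Proposition \ref{fidelity}) and a reverse Shannon theorem with side information at the receiver, whose single-letter rate can exceed that of every i.i.d.\ input by an arbitrary factor (Proposition \ref{subspace} and Corollary \ref{subgap}).

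\section{Preliminaries}

\subsection{Spectral Rates}

Logarithms are to base $2$. A \emph{source} is a sequence $\rho=\{\rho_n\}$ of states on $n$ copies of a finite-dimensional system $ABC$. Superscripts denote marginals, $\{H\geq G\}$ is the projection onto the nonnegative spectral subspace of $H-G$, and $H_+$ is the positive part of $H$.

Following \cite{bd}, $\oS(C|A)$ is the infimum of those $\gamma$ for which
\begin{equation}
\Tr\big(\rho_n^{AC}-2^{-n\gamma}\rho_n^A\otimes I\big)_+
\end{equation}
tends to $1$, and $\uS(C|A)$ is the supremum of those for which it tends to $0$. A trivial conditioning system gives $\oS(X)$ and $\uS(X)$. These are also the thresholds in
\begin{equation}
\Tr\big[\{\rho_n^X\geq2^{-n\gamma}\}\rho_n^X\big]\rightarrow
\begin{cases}1,&\gamma>\oS(X),\\0,&\gamma<\uS(X),\end{cases}
\label{eqn:threshold}
\end{equation}
by \cite[Propositions 1 and 2]{bd}. The projection in (\ref{eqn:threshold}) has rank at most $2^{n\gamma}$.

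For $0\leq T\leq I$ we have $\Tr[TH]\leq\Tr H_+$ \cite[Lemma 1]{bd}. It follows that $\oS(C|A)$ is the infimum of those $\gamma$ for which there are tests $0\leq T_n\leq I$ with
\begin{equation}
\Tr[T_n\rho_n^{AC}]\rightarrow1,\quad
\Tr[T_n(\rho_n^A\otimes I)]\leq2^{n\gamma+o(n)}.
\label{eqn:test}
\end{equation}
For $\gamma>\oS(C|A)$ the projections $\{\rho_n^{AC}\geq2^{-n\gamma}\rho_n^A\otimes I\}$ are such tests, with no $o(n)$ term. We also need the chain rule \cite[Propositions 3 and 8]{bd}
\begin{equation}
\oS(C|A)\geq\uS(C|A)\geq\uS(AC)-\oS(A).
\label{eqn:chain}
\end{equation}

\subsection{Redistribution Protocols}

In purified form, a one-way protocol consists of a shared unit vector $\phi$ on $T_AT_B$ and isometries
\begin{equation}
U:ACT_A\rightarrow AME_A,\quad W:BMT_B\rightarrow BCE_B.
\end{equation}
Here $M$ is the message and $E_AE_B$ is discarded. The auxiliary systems have arbitrary finite dimensions. If $\psi$ purifies $\rho$, the fidelity of the output with $\psi$ is
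\begin{equation}
\big\|\langle\psi|WU|\psi\otimes\phi\rangle\big\|
=\max_{\phi'}\mathrm{Re}\,\Tr\big[\rho\,\langle\phi'|WU|\phi\rangle\big],
\end{equation}
where $\phi'$ ranges over unit vectors on $E_AE_B$. This is the square root of the entanglement fidelity.

\begin{definition}
An \emph{amplitude of size $m$} is an operator $K=\langle\phi'|WU|\phi\rangle$ on $ABC$ with $\dim M\leq m$. The closure of the set of these operators is $\mathcal{A}(m)$. The optimal fidelity for a state and the optimal rate for a source are
\begin{align}
f(\rho_n,m)&=\max_{K\in\mathcal{A}(m)}\mathrm{Re}\,\Tr[\rho_nK],\\
Q(\rho)&=\inf\big\{q>0:f(\rho_n,2^{nq})\rightarrow1\big\}.
\end{align}
\end{definition}

Amplitudes are contractions. Allowing $U$ and $W$ to be contractions gives no new amplitudes, since each can be completed to an isometry by a failure branch, flagged in $E_A$ or $E_B$, on which $\phi'$ has no support. The set $\mathcal{A}(m)$ is convex: control the protocols on a shared label $j$, and use $\sum_j\sqrt{p_j}|jj\rangle\phi_j$ and $\sum_j\sqrt{p_j}|jj\rangle\phi_j'$ as the two vectors.

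The following is the bound of \cite{bct,dho} in spectral form. We include the translation, which is in the spirit of \cite{dr}.

\begin{proposition}
\label{known}
For any source and any positive $q>\frac12[\oS(C|A)+\oS(C|B)]$, we have $f(\rho_n,2^{nq})\rightarrow1$.
\end{proposition}
\begin{IEEEproof}
By \cite[Theorem 3]{bct} and the duality of smooth entropies \cite{tcr}, purified distance $10\epsilon+5\sqrt{3\epsilon}$ is achieved with at most
\begin{equation}
\tfrac12\big[H_{\max}^\epsilon(C|A)+H_{\max}^\epsilon(C|B)\big]+2\log\tfrac1\epsilon+2
\end{equation}
qubits. Here $H^\epsilon_{\max}(C|A)$ is the minimum, over subnormalized $\tilde\rho$ within purified distance $\epsilon$ of $\rho_n^{AC}$, of $\max_\omega\log\|\sqrt{\omega^A\otimes I}\sqrt{\tilde\rho}\|_1^2$, where $\omega$ ranges over states \cite{krs}.

For $\gamma>\oS(C|A)$ take the projections $T_n$ described after (\ref{eqn:test}), and let $P_n=\{\Tr_CT_n\leq n2^{n\gamma}\}$. Markov's inequality gives $\Tr[P_n\rho_n^A]\geq1-1/n$. Hence the distance of $\tilde\rho=P_nT_n\rho_n^{AC}T_nP_n$ from $\rho_n^{AC}$ tends to zero. By the Cauchy--Schwarz inequality,
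\begin{equation}
\big\|\sqrt{\omega\otimes I}\sqrt{\tilde\rho}\big\|_1^2
\leq\Tr[(\omega\otimes I)P_nT_nP_n]\leq n2^{n\gamma}.
\end{equation}
The same argument applies with $B$ in place of $A$, and $\epsilon$ is arbitrary.
\end{IEEEproof}

\subsection{Two Lemmas on Amplitudes}

The first lemma concerns the number $e$ of ebits that a protocol consumes. Its distribution can be computed from $AC$ by running Alice's operation forwards, and from $BC$ by running Bob's operation backwards. The fidelity is bounded by the overlap of these two distributions. The division of Schmidt coefficients into dyadic ranges comes from work on entanglement spread \cite{hw,ch}.

\begin{lemma}
\label{converse}
Let $K_n$ be amplitudes of size $2^{nq}$ on $n$ sites. There are finite families of positive operators $F_{n,e}$ on $A^nC^n$ and $G_{n,e}$ on $B^nC^n$, indexed by integers $e$, with $\sum_eF_{n,e}\leq I$ and $\sum_eG_{n,e}\leq I$, such that for every source $\sigma$ and every $\delta>0$,
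\begin{equation}
|\Tr[\sigma_nK_n]|\leq{\sum_e}'\sqrt{\Tr[\sigma_nF_{n,e}]\Tr[\sigma_nG_{n,e}]}+o(1).
\label{eqn:overlap}
\end{equation}
The sum is over those $e$ satisfying both
\begin{align}
e/n&\leq q+\delta-\uS(AC)+\oS(A),\label{eqn:upper}\\
e/n&\geq\uS(BC)-\oS(B)-q-\delta,\label{eqn:lower}
\end{align}
where the rates are those of $\sigma$.
\end{lemma}
\begin{IEEEproof}
We drop the index $n$. Let $P_k$ be the spectral projection of the $T_B$ marginal of $\phi$ for the interval $(2^{-k-1},2^{-k}]$, and let $p_k=\|P_k\phi\|^2$. Its rank is at most $2^{k+1}p_k$. Define $P_l'$ and $p_l'$ in the same way from the $E_A$ marginal of $\phi'$. Put $\Pi_e=\sum_{k-l=e}P_k\otimes P_l'$ and
\begin{equation}
F_e=\langle\phi|U^\dagger\Pi_eU|\phi\rangle,\quad
G_e=\langle\phi'|W\Pi_eW^\dagger|\phi'\rangle.
\end{equation}
These act on $AC$ and $BC$ respectively, and each family sums to at most $I$.

Let $\psi$ purify $\sigma_n$, and set $\chi=U(\psi\otimes\phi)$ and $\chi'=W^\dagger(\psi\otimes\phi')$. Since $P_k$ commutes with $U$ and $P_l'$ commutes with $W$,
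\begin{equation}
\Tr[\sigma_nK]=\langle\chi'|\chi\rangle=\sum_e\langle\chi'|\Pi_e|\chi\rangle.
\label{eqn:split}
\end{equation}
Each term is at most $\|\Pi_e\chi\|\,\|\Pi_e\chi'\|$ in modulus, which is the square root in (\ref{eqn:overlap}). It remains to show that any set of indices violating (\ref{eqn:upper}), or any set violating (\ref{eqn:lower}), contributes $o(1)$.

Consider the first case, and let $\eta=\delta/4$. Replace $\psi$ by $\psi_1$ in $\chi$ and by $\psi_2$ in $\chi'$, where
\begin{align}
\psi_1&=\{\sigma_n^{AC}<2^{-n(\uS(AC)-\eta)}\}\psi,\\
\psi_2&=\{\sigma_n^{A}\geq2^{-n(\oS(A)+\eta)}\}\psi.
\end{align}
A sum of distinct $\Pi_e$ is a projection, so by (\ref{eqn:threshold}) the total contribution changes by $o(1)$. It is now a sum of terms $\langle y_l|x_k\rangle$, with
\begin{equation}
x_k=U(\psi_1\otimes P_k\phi),\quad y_l=W^\dagger(\psi_2\otimes P_l'\phi').
\end{equation}
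Regard these vectors as matrices across the cut $AME_A:RBT_B$. As $U$ acts on one side of the cut,
\begin{equation}
\|x_k\|_\infty^2\leq2^{-k-n(\uS(AC)-\eta)}.
\end{equation}
The $AE_A$ marginal of $y_l$ has rank at most $2^{n(\oS(A)+\eta)}2^{l+1}p_l'$, and including $M$ multiplies this bound by $2^{nq}$. Since $\|y_l\|_2^2\leq p_l'$,
\begin{equation}
\|y_l\|_1^2\leq(p_l')^2\,2^{l+1+n(q+\oS(A)+\eta)}.
\end{equation}
With $c=q-\uS(AC)+\oS(A)+\delta/2$ we obtain
\begin{equation}
|\langle y_l|x_k\rangle|\leq\|y_l\|_1\|x_k\|_\infty\leq\sqrt2\,p_l'\,2^{(nc-k+l)/2}.
\end{equation}
The sum over all $l$ and all $k>l+n(c+\delta/2)$ is at most $5\cdot2^{-n\delta/4}$.

In the second case, project onto the small eigenvalues of $\sigma_n^{BC}$ in $\chi'$ and onto the large eigenvalues of $\sigma_n^B$ in $\chi$. Across the cut $BMT_B:RAE_A$ the same estimates give
\begin{equation}
|\langle y_l|x_k\rangle|\leq\|y_l\|_\infty\|x_k\|_1\leq\sqrt2\,p_k\,2^{(nc'+k-l)/2},
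\end{equation}
with $c'=q-\uS(BC)+\oS(B)+\delta/2$. The sum over $l>k+n(c'+\delta/2)$ has the same bound.
\end{IEEEproof}

The second lemma runs several protocols in superposition. Using an embezzling state to conceal which one was run is the method of \cite{qrst,bcr}.

\begin{lemma}
\label{combine}
Let $K_1,\dots,K_r\in\mathcal{A}(m)$. If $L_j$ acts on $AC$ and $N_j$ on $BC$, with $\sum_jL_j^\dagger L_j\leq I$ and $\sum_jN_j^\dagger N_j\leq I$, then
\begin{equation}
\sum_jN_j^\dagger K_jL_j\in\mathcal{A}(rm).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By closedness we may assume $K_j=\langle\phi_j'|W_jU_j|\phi_j\rangle$. For $\epsilon>0$, the theorem of van Dam \& Hayden \cite{vdh} provides one bipartite unit vector $\xi$, and local isometries, such that $(u_j\otimes v_j)\xi$ and $(u_j'\otimes v_j')\xi$ are within $\epsilon$ of $\xi\otimes\phi_j$ and $\xi\otimes\phi_j'$, for every $j$. The operators
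\begin{align}
U&=\sum_j|j\rangle\otimes(u_j')^{\dagger}U_ju_jL_j,\\
W&=\sum_j\langle j|\otimes N_j^\dagger(v_j')^{\dagger}W_jv_j
\end{align}
satisfy $U^\dagger U\leq I$ and $WW^\dagger\leq I$. With the register $j$ included in the message, $\langle\xi|WU|\xi\rangle$ is an amplitude of size $rm$. It is within $2r\epsilon$ of the required operator.
\end{IEEEproof}

\section{Stationary Sources}

\subsection{Ergodic Components}

A source is \emph{stationary} if its states are the $n$-site marginals of a shift-invariant state on the infinite chain. Such a source has an ergodic decomposition $\rho_n=\int\theta_n\,d\mu(\theta)$, where $\mu$ is a probability measure on the standard Borel space of ergodic states. For a subset $X$ of the parties let $s_X(\theta)=\lim_nS(\theta_n^X)/n$. We use three standard facts.
\begin{enumerate}
\item A stationary state is ergodic exactly when the spatial average of each local observable has variance tending to zero \cite{br}. In particular, its restriction to the $X$ chain is then ergodic.
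\item The mean entropy is affine and upper semicontinuous, so that $s_X(\rho)=\int s_X\,d\mu$ \cite{br}.
\item For ergodic $\theta$, the quantum Shannon--McMillan theorem gives $\uS(X)=\oS(X)=s_X(\theta)$ \cite{bkss}.
\end{enumerate}

Let $\mathcal{F}_X$ be the $\sigma$-algebra generated by the maps $\theta\mapsto\theta_n^X$ and the $\mu$-null sets. The bounded functions
\begin{equation}
a=s_{AC}-s_A,\qquad b=s_{BC}-s_B
\end{equation}
are measurable for $\mathcal{F}_{AC}$ and $\mathcal{F}_{BC}$ respectively. Strong subadditivity gives $a+b\geq0$.

The function $\Psi_n:\theta\mapsto\sqrt{\theta_n}$ is a unit vector in the $L^2(\mu)$ space of matrix-valued functions with the Hilbert--Schmidt norm. It purifies $\rho_n$, and bounded functions of $\theta$ act on its reference system by multiplication. For uniformly bounded operators $H_n$ and a bounded real function $h$, write
\begin{equation}
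H_n\sim h\quad\text{if}\quad\|(H_n-h)\Psi_n\|\rightarrow0.
\end{equation}
Since functions commute with the operators, this relation respects sums and products. For self-adjoint $H_n$ it respects continuous functions, by polynomial approximation.

\begin{proposition}
\label{estimate}
Let $\rho$ be stationary.
\begin{enumerate}
\item If $\alpha_1,\dots,\alpha_r$ are real $\mathcal{F}_X$-measurable functions with $\sum_j\alpha_j^2\leq1$, there are operators $L_{j,n}\sim\alpha_j$ on $X^n$ with $\sum_jL_{j,n}^\dagger L_{j,n}\leq I$.
\item If $\mu(s_X=\gamma)=0$, then $\{\rho_n^X\geq2^{-n\gamma}\}\sim1_{\{s_X<\gamma\}}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
For a local observable $O$ of $X$, the spatial averages of $O$ are related by $\sim$ to the function $\theta\mapsto\theta(O)$. This follows from fact 1 and dominated convergence. Symmetrized products give self-adjoint operators for all real polynomials in these functions, and such polynomials are dense in the real space $L^2(\mathcal{F}_X)$. Truncating to $[-1,1]$ and taking a diagonal sequence, we obtain self-adjoint $H_{j,n}\sim\alpha_j$. Now set $L_{j,n}=H_{j,n}\,w(\sum_iH_{i,n}^2)$, with $w(x)=\max(x,1)^{-1/2}$.

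For the second claim, draw $\theta$ from $\mu$ and measure $-\frac1n\log\rho_n^X$ in the state $\theta_n$. Call the outcome $Z_n\geq0$. By fact 2,
\begin{equation}
\mathbb{E}Z_n=\tfrac1nS(\rho_n^X)\rightarrow\mathbb{E}s_X.
\label{eqn:mean}
\end{equation}
For fixed $\theta$, the event $Z_n\leq s_X-\delta$ corresponds to a projection of rank at most $2^{n(s_X-\delta)}$. Its probability is at most
\begin{equation}
\Tr\big(\theta_n^X-2^{-n(s_X-\delta/2)}I\big)_++2^{-n\delta/2},
\end{equation}
which tends to zero by fact 3. Thus $\mathbb{E}(s_X-Z_n)_+\rightarrow0$. With (\ref{eqn:mean}) this gives $\mathbb{E}|Z_n-s_X|\rightarrow0$, and the claim follows.
\end{IEEEproof}

In particular $\oS(X)=\esssup s_X$ and $\uS(X)=\essinf s_X$; compare \cite{bdksss}. We need the conditional version.

\begin{proposition}
\label{condrate}
For a stationary source, $\oS(C|A)=\esssup a$ and $\oS(C|B)=\esssup b$.
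\end{proposition}
\begin{IEEEproof}
Let $a^*=\esssup a$ and $\delta>0$. Choose $\gamma_0<\dots<\gamma_r$ with gaps at most $\delta$, with $\gamma_0<0$ and $\gamma_r>\log\dim A$, avoiding the atoms of the distribution of $s_A$. Choose $\gamma_i'\in(\gamma_i+a^*,\gamma_i+a^*+\delta)$ avoiding those of $s_{AC}$. Put
\begin{align}
P_i&=\{\rho_n^A\geq2^{-n\gamma_i}\}-\{\rho_n^A\geq2^{-n\gamma_{i-1}}\},\\
P_i'&=\{\rho_n^{AC}\geq2^{-n\gamma_i'}\}.
\end{align}
The test $T_n=\sum_iP_iP_i'P_i$ satisfies $T_n\sim1$ by Proposition \ref{estimate}, and
\begin{equation}
\Tr[T_n(\rho_n^A\otimes I)]\leq\sum_i2^{n(\gamma_i'-\gamma_{i-1})}\leq r2^{n(a^*+2\delta)}.
\end{equation}
By (\ref{eqn:test}), $\oS(C|A)\leq a^*$.

Conversely, take a set $\Omega$ of positive measure on which $a>a^*-\delta$ and $s_A$ varies by less than $\delta$. Let $\sigma$ be the source conditioned on $\Omega$. By (\ref{eqn:chain}), $\oS(C|A)_\sigma\geq a^*-2\delta$. Since $\sigma_n\leq\rho_n/\mu(\Omega)$, tests satisfying (\ref{eqn:test}) for $\rho$ also satisfy it for $\sigma$. Hence $\oS(C|A)_\rho\geq a^*-2\delta$. The proof for $b$ is identical.
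\end{IEEEproof}

\subsection{Optimal Fidelity}

\begin{definition}
\label{gdef}
For $q\geq0$ let
\begin{equation}
g(q)=\sup\int\sum_j\alpha_j\beta_j\,d\mu.
\end{equation}
The supremum is over finite families of real numbers $t_j$ and nonnegative functions $\alpha_j,\beta_j$ such that
\begin{enumerate}
\item $\alpha_j$ is $\mathcal{F}_{AC}$-measurable and vanishes where $a>q-t_j$;
\item $\beta_j$ is $\mathcal{F}_{BC}$-measurable and vanishes where $b>q+t_j$;
\item $\sum_j\alpha_j^2\leq1$ and $\sum_j\beta_j^2\leq1$.
\end{enumerate}
\end{definition}

The number $t_j$ plays the role of an entanglement rate. The function $g$ is nondecreasing, so it has at most countably many discontinuities.

\begin{proposition}
\label{fidelity}
For a stationary source and $0\leq q'<q<q''$, every limit point of $f(\rho_n,2^{nq})$ lies in $[g(q'),g(q'')]$. In particular $f(\rho_n,2^{nq})\rightarrow g(q)$ at each continuity point $q>0$ of $g$.
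\end{proposition}
\begin{IEEEproof}
Choose amplitudes $K_n$ within $1/n$ of the optimal fidelity. Apply Lemma \ref{converse}, with $\delta=q''-q$, to every ergodic $\theta$. By fact 3, conditions (\ref{eqn:upper}) and (\ref{eqn:lower}) read $a\leq q''-t_e$ and $b\leq q''+t_e$, where $t_e=e/n$. The functions
\begin{align}
\alpha_e(\theta)&=\sqrt{\Tr[\theta_nF_{n,e}]}\;1_{\{a\leq q''-t_e\}},\\
\beta_e(\theta)&=\sqrt{\Tr[\theta_nG_{n,e}]}\;1_{\{b\leq q''+t_e\}}
\end{align}
are admissible for $g(q'')$. The positive part of $|\Tr[\theta_nK_n]|-\sum_e\alpha_e\beta_e$ is at most $1$ and tends to zero pointwise. Integration over $\theta$ gives $|\Tr[\rho_nK_n]|\leq g(q'')+o(1)$.

For the lower bound, take a family admissible for $g(q')$ and fix $q_1\in(q',q)$. The product $\alpha_j\beta_j$ vanishes outside
\begin{equation}
\Omega_j=\{a\leq q'-t_j\}\cap\{b\leq q'+t_j\},
\end{equation}
so indices with $\mu(\Omega_j)=0$ may be dropped. By Proposition \ref{condrate}, the source conditioned on $\Omega_j$ has $\oS(C|A)+\oS(C|B)\leq2q'$. Proposition \ref{known} gives $K_{j,n}\in\mathcal{A}(2^{nq_1})$ whose fidelity on this source tends to $1$. As they are contractions,
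\begin{equation}
\big\|(K_{j,n}-I)1_{\Omega_j}\Psi_n\big\|\rightarrow0.
\end{equation}
Take $L_{j,n}\sim\alpha_j$ on $A^nC^n$ and $N_{j,n}\sim\beta_j$ on $B^nC^n$ from Proposition \ref{estimate}. Then
\begin{align}
\Tr[\rho_nN_{j,n}^\dagger K_{j,n}L_{j,n}]
&=\langle\beta_j\Psi_n|K_{j,n}|\alpha_j\Psi_n\rangle+o(1)\nonumber\\
&=\langle\alpha_j\beta_j\Psi_n|K_{j,n}|1_{\Omega_j}\Psi_n\rangle+o(1)\nonumber\\
&\rightarrow\int\alpha_j\beta_j\,d\mu.
\end{align}
By Lemma \ref{combine}, $\sum_jN_{j,n}^\dagger K_{j,n}L_{j,n}\in\mathcal{A}(2^{nq})$ for large $n$.
\end{IEEEproof}

\subsection{Optimal Rate}

\begin{definition}
The \emph{common part} of a stationary source is the $\sigma$-algebra $\mathcal{G}=\mathcal{F}_{AC}\cap\mathcal{F}_{BC}$. Conditioning on it gives the random stationary source
\begin{equation}
\rho^{\mathcal{G}}=\int\theta\,d\mu(\theta\,|\,\mathcal{G}).
\end{equation}
\end{definition}

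This is the construction of G\'acs \& K\"orner \cite{gk}, applied to the two marginals of a random ergodic component.

\begin{proposition}
\label{rate}
For every stationary source,
\begin{equation}
Q(\rho)=\tfrac12\esssup\Big[\oS(C|A)_{\rho^{\mathcal{G}}}+\oS(C|B)_{\rho^{\mathcal{G}}}\Big].
\label{eqn:main}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Denote the two terms by $\bar a$ and $\bar b$, and the right hand side by $q^*$. By Proposition \ref{condrate},
\begin{equation}
\{\bar a>c\}=\{\mu(a>c\,|\,\mathcal{G})>0\}.
\label{eqn:hull}
\end{equation}
Up to null sets, this is the smallest set in $\mathcal{G}$ containing $\{a>c\}$. Thus $\bar a$ is $\mathcal{G}$-measurable and $\bar a\geq a$ almost everywhere. The same holds for $\bar b$, and so $q^*\geq0$. By Proposition \ref{fidelity} it suffices to show that $g(q)=1$ for $q>q^*$, and that $g(q)=1$ implies $q\geq q^*$.

Let $q>q^*$ and $\eta=2(q-q^*)$. Cover the range of $\bar a$ by finitely many disjoint intervals $(c_j-\eta,c_j]$. Let $\alpha_j=\beta_j$ indicate that $\bar a$ lies in the $j$th interval, and let $t_j=q-c_j$. On this event $a\leq q-t_j$ and $b\leq2q^*-\bar a\leq q+t_j$, almost everywhere. Hence $g(q)=1$.

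Suppose now that $g(q)=1$, and take a sequence of admissible families whose values tend to $1$. Along it,
\begin{equation}
\int\sum_j(\alpha_j-\beta_j)^2d\mu\rightarrow0,\quad\int\sum_j\beta_j^2\,d\mu\rightarrow1.
\label{eqn:close}
\end{equation}
Fix a real $t$ and put $u=\sum_{t_j\geq t}\alpha_j^2$ and $v=\sum_{t_j\geq t}\beta_j^2$. These take values in $[0,1]$, and $u-v\rightarrow0$ in $L^2$ by (\ref{eqn:close}) and the Cauchy--Schwarz inequality. Along a subsequence they have a common weak limit $w$. The subspaces $L^2(\mathcal{F}_{AC})$ and $L^2(\mathcal{F}_{BC})$ are weakly closed, so $w$ is $\mathcal{G}$-measurable.

On $\{a>q-t\}$ we have $u=0$, and therefore $w=0$. On $\{b>q+t\}$ we have $v=\sum_j\beta_j^2$, and therefore $w=1$. By the minimality of (\ref{eqn:hull}), $w=0$ on $\{\bar a>q-t\}$ and $w=1$ on $\{\bar b>q+t\}$. These two sets are thus disjoint up to a null set. Taking all rational $t$ gives $\bar a+\bar b\leq2q$ almost everywhere.
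\end{IEEEproof}

When $\mathcal{G}$ is trivial, (\ref{eqn:main}) says that Proposition \ref{known} is optimal. For an ergodic source it gives $\frac12(a+b)$. If $A$ or $B$ is a trivial system, one of $a,b$ is $\mathcal{G}$-measurable and (\ref{eqn:main}) reduces to $\frac12\esssup(a+b)$. An excess over the worst component therefore requires side information at both ends.

\begin{corollary}
\label{finite}
Let $\rho$ be a finite mixture of ergodic sources with positive weights. Join two of them if they agree on the $AC$ chain or on the $BC$ chain. Then
\begin{equation}
Q(\rho)=\tfrac12\max_\kappa\Big[\max_{\theta\in\kappa}a(\theta)+\max_{\theta\in\kappa}b(\theta)\Big],
\end{equation}
where $\kappa$ ranges over the connected components of this graph.
\end{corollary}
\begin{IEEEproof}
The connected components are the atoms of $\mathcal{G}$.
\end{IEEEproof}

\subsection{Mixtures of Memoryless Sources}

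We identify a one-site state $\sigma$ with its i.i.d.\ source, so that $a(\sigma)=S(C|A)_\sigma$ and $b(\sigma)=S(C|B)_\sigma$.

Three classical bits already separate (\ref{eqn:main}) from both candidates in the Introduction. Let $A,B,C$ be uniform bits. In $\theta_0$ all three are equal. In $\theta_1$ we have $A=C$ with $B$ independent, and in $\theta_2$ we have $B=C$ with $A$ independent. The pairs $(a,b)$ are $(0,0)$, $(0,1)$ and $(1,0)$. A mixture of $\theta_1$ and $\theta_2$ has $Q=\frac12$, whereas Proposition \ref{known} gives only $1$. Adding any positive weight of $\theta_0$, which costs nothing by itself, connects the graph and raises the rate to $Q=1$.

With equal weights and $\frac12<q<1$, the limiting fidelity is $\sqrt3/2$. To see this, note that the objective in Definition \ref{gdef} is the mean of the three consecutive inner products of the vectors
\begin{equation}
\beta(\theta_1),\ \ \alpha(\theta_1)=\alpha(\theta_0),\ \ \beta(\theta_0)=\beta(\theta_2),\ \ \alpha(\theta_2).
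\end{equation}
The first is supported on $t_j>0$ and the last on $t_j<0$. Pad all four to unit length with separate extra coordinates. The three angles then lie in $[0,\pi/2]$ and sum to at least $\pi/2$, so concavity bounds the mean by $\cos(\pi/6)$. Equally spaced vectors on the two coordinates $t_j=\pm\frac12$ attain this value.

With entangled components the ratio to the worst component is unbounded, even in fixed dimension.

\begin{corollary}
\label{stair}
Let $C$ be a qubit and $A,B$ qutrits. For each $N$ there are $2N+1$ i.i.d.\ sources, each with $Q\leq1/N$, whose mixture with any positive weights has $Q=1$.
\end{corollary}
\begin{IEEEproof}
Regard a qutrit as a qubit with an extra erasure state $\bot$, and let $\Phi$ be a maximally entangled state of two qubits. Put
\begin{align}
\sigma_{x,y}={}&x\,\Phi^{AC}\otimes\bot^B+y\,\Phi^{BC}\otimes\bot^A\nonumber\\
&+(1-x-y)\,\bot^A\otimes\bot^B\otimes I^C/2.
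\end{align}
Its $AC$ marginal depends only on $x$, and its $BC$ marginal only on $y$. We have $a=1-2x$ and $b=1-2y$, so its rate is $1-x-y$. Take $(x,y)=(i/N,j/N)$ for nonnegative integers with $i+j\in\{N-1,N\}$. These points form a path in the graph of Corollary \ref{finite}, and both $a$ and $b$ reach $1$ on it.
\end{IEEEproof}

These examples have exactly coinciding marginals. For a continuous mixture such coincidences are automatic, and a small uncertainty about a generic state produces an excess.

\begin{corollary}
\label{continuous}
Let $\rho_n=\int\sigma^{\otimes n}d\mu(\sigma)$, where $\mu$ is equivalent to Lebesgue measure on an open convex set $D$ of full-rank states. Then
\begin{equation}
Q(\rho)=\tfrac12\sup\big\{a(\sigma)+b(\tau):\sigma,\tau\in D,\ \sigma^C=\tau^C\big\}.
\label{eqn:continuous}
\end{equation}
Suppose $\omega$ has full rank and neither $\omega^{AC}$ nor $\omega^{BC}$ is a product state. If $D$ is a sufficiently small Hilbert--Schmidt ball centred at $\omega$, then $Q(\rho)>\frac12\sup_D(a+b)$.
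\end{corollary}
\begin{IEEEproof}
Decompose the traceless part of a state orthogonally as $c+u+v+w$. Here $c$ acts on $C$, the terms $u$ and $v$ act on $AC$ and $BC$ and are orthogonal to all operators on $C$, and $w$ is the remainder. The $C$, $AC$ and $BC$ marginals correspond to $c$, $(c,u)$ and $(c,v)$.

A $\mathcal{G}$-measurable function agrees almost everywhere with a function of $(c,u)$ and with a function of $(c,v)$. Cover $D$ by countably many open coordinate boxes contained in it. By Fubini's theorem, for almost every $c$ the function is essentially constant on the $c$-slice of each box. The slices $D_c$ are connected, so it is essentially constant on $D_c$. Thus $\mathcal{G}$ is generated by $c$, up to null sets. By continuity $\bar a=\sup_{D_c}a$ and $\bar b=\sup_{D_c}b$. These are lower semicontinuous in $c$, so the essential supremum of their sum is its supremum. This proves (\ref{eqn:continuous}).

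At $\omega$, let $x$ be the norm of the $c$-component of $\nabla(a+b)$, let $y$ be that of the $u$-component of $\nabla a$, and let $z$ be that of the $v$-component of $\nabla b$. The gradient $\nabla a$ is the traceless part of $\log\omega^A-\log\omega^{AC}$. If $y=0$ this operator acts on $C$ alone, making $\omega^{AC}$ a product. Hence $y>0$, and likewise $z>0$. For a ball of radius $\epsilon$, maximizing the linear terms gives
\begin{align}
2Q&=(a+b)(\omega)+\epsilon\sqrt{x^2+(y+z)^2}+O(\epsilon^2),\nonumber\\
\sup_D(a+b)&=(a+b)(\omega)+\epsilon\sqrt{x^2+y^2+z^2}+O(\epsilon^2).\nonumber
\end{align}
The first is larger for small $\epsilon$.
\end{IEEEproof}

\section{Arbitrary Sources on a Subspace}

We now drop stationarity. We assume only that $\rho_n$ is supported on $V^{\otimes n}$, where $V$ is a fixed nonzero subspace of $ABC$ with projection $P$. One protocol must serve all such inputs.

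\subsection{A Single-Letter Rate}

\begin{definition}
Let $\mathcal{O}_X$ be the real space of operators $PHP$, with $H$ a self-adjoint operator on $X$. The \emph{common observables} of $V$ are $\mathcal{O}=\mathcal{O}_{AC}\cap\mathcal{O}_{BC}$. Set
\begin{equation}
q_V=\tfrac12\max\big[S(C|A)_\sigma+S(C|B)_\tau\big],
\label{eqn:qv}
\end{equation}
where the maximum is over states $\sigma,\tau$ on $V$ with $\Tr[\sigma O]=\Tr[\tau O]$ for all $O\in\mathcal{O}$.
\end{definition}

This is a concave maximization under linear constraints. Restricting it to $\sigma=\tau$ gives the cost of the worst i.i.d.\ source on $V$.

\begin{proposition}
\label{subspace}
For $q>q_V$ there are $K_n\in\mathcal{A}(2^{nq})$ with
\begin{equation}
\|(K_n-I)P^{\otimes n}\|\rightarrow0.
\label{eqn:uniform}
\end{equation}
For $q<q_V$, some finite mixture of i.i.d.\ sources on $V$ has $Q>q$. Hence $q_V$ is the supremum of $Q$ over all sources supported on $V^{\otimes n}$, and is the optimal rate for redistribution on $V^{\otimes n}$ with vanishing error in diamond norm.
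\end{proposition}
\begin{IEEEproof}
Let $q<q_V$. Mix an optimal pair slightly with $P/\dim V$, to obtain a feasible pair $\sigma,\tau$ of full rank on $V$ with $a(\sigma)+b(\tau)>2q$. Within the self-adjoint operators on $V$,
\begin{equation}
\tau-\sigma\in\mathcal{O}^\perp=\mathcal{O}_{AC}^\perp+\mathcal{O}_{BC}^\perp.
\end{equation}
Thus $\tau-\sigma=\Delta+\Delta'$ with $\Tr_B\Delta=0$ and $\Tr_A\Delta'=0$. Pass from $\sigma$ to $\tau$ by adding $\Delta/N$ and $\Delta'/N$ alternately. For large $N$ all the intermediate operators are states on $V$, and consecutive ones share an $AC$ or a $BC$ marginal. By Corollary \ref{finite} their mixture has $Q>q$.

Now let $q>q_V$, and choose $q'>q_V$ and $\delta>0$ with $q'+4\delta<q$. Since $a$ and $b$ are concave and continuous, the minimax theorem gives
\begin{align}
2q_V=\inf_{O\in\mathcal{O}}\Big[&\max_\sigma\big(a(\sigma)+\Tr[\sigma O]\big)\nonumber\\
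&+\max_\tau\big(b(\tau)-\Tr[\tau O]\big)\Big].
\end{align}
After adding a multiple of $P$, we obtain $O\in\mathcal{O}$ such that every state on $V$ satisfies
\begin{equation}
a(\sigma)\leq q'-\Tr[\sigma O],\quad b(\sigma)\leq q'+\Tr[\sigma O].
\label{eqn:dual}
\end{equation}

Write $O=PO^{AC}P=PO^{BC}P$, and let $O_n$, $O_n^{AC}$ and $O_n^{BC}$ be the averages of these three observables over $n$ sites. We have $(O^{AC}-O)P=(I-P)O^{AC}P$. Applying this operator at different sites of a vector in $V^{\otimes n}$ gives orthogonal vectors, so
\begin{equation}
\|(O_n^{AC}-O_n)P^{\otimes n}\|\leq\|O^{AC}\|/\sqrt n.
\end{equation}
As $O_n$ commutes with $P^{\otimes n}$, induction on the degree and polynomial approximation give
\begin{equation}
\big\|\big(w(O_n^{AC})-w(O_n)\big)P^{\otimes n}\big\|\rightarrow0
\label{eqn:macro}
\end{equation}
for continuous $w$. The same holds for $O_n^{BC}$.

Choose finitely many continuous real functions $w_j$, supported in intervals $[t_j-\delta,t_j+\delta]$, with $\sum_jw_j^2\leq1$ and equality on $[-\|O\|,\|O\|]$. Let $\Gamma_j$ be the product of $P^{\otimes n}$ and the spectral projection of $O_n$ for the $j$th interval. We claim that there are $K_{j,n}\in\mathcal{A}(m)$, with $m=2^{n(q'+4\delta)}$, such that
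\begin{equation}
\|(K_{j,n}-I)\Gamma_j\|\rightarrow0.
\label{eqn:branch}
\end{equation}
Given the claim, Lemma \ref{combine} places
\begin{equation}
K_n=\sum_jw_j(O_n^{BC})\,K_{j,n}\,w_j(O_n^{AC})
\label{eqn:assembled}
\end{equation}
in $\mathcal{A}(2^{nq})$ for large $n$. By (\ref{eqn:macro}) and (\ref{eqn:branch}), $K_nP^{\otimes n}$ differs by $o(1)$ from $\sum_jw_j(O_n)^2P^{\otimes n}=P^{\otimes n}$. This is (\ref{eqn:uniform}), which makes the fidelity tend to $1$ uniformly over inputs and references.

To prove the claim, consider only those $n$ with $\Gamma_j\neq0$. We reduce to a single state by a minimax argument, as is done for channel simulation in \cite{cjt}:
\begin{equation}
\max_{K\in\mathcal{A}(m)}\min_{\rho_n}\mathrm{Re}\,\Tr[\rho_nK]=\min_{\rho_n}f(\rho_n,m),
\label{eqn:minimax}
\end{equation}
where $\rho_n$ ranges over states supported on $\Gamma_j$. If this value is $1-\epsilon$, the optimal contraction has $\|(K-I)\Gamma_j\|^2\leq2\epsilon$. The function $f(\cdot,m)$ is convex and unchanged by permuting sites, so the minimizing $\rho_n$ can be taken permutation invariant. By Proposition \ref{known}, applied along the block lengths in question, it suffices to prove
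\begin{equation}
\oS(C|A)\leq q'-t_j+3\delta,\quad\oS(C|B)\leq q'+t_j+3\delta
\label{eqn:goal}
\end{equation}
for this sequence. We prove the first bound; the second is symmetric.

Let $P_\lambda^X$ be the Schur--Weyl projection on $X^n$ for the Young diagram $\lambda$, and let $h_\lambda$ be the Shannon entropy of $\lambda/n$. We use the standard estimates \cite{kw,harrow}. There are polynomially many diagrams. Both $\Tr P^X_\lambda$ and the dimension of the corresponding irreducible representation of the symmetric group are within polynomial factors of $2^{nh_\lambda}$. Finally,
\begin{equation}
\Tr[P_\lambda^X\sigma^{\otimes n}]\leq\mathrm{poly}(n)\,2^{-nD(\lambda/n\|\mathrm{spec}\,\sigma^X)}.
\label{eqn:kw}
\end{equation}
The projections $P_\lambda^{AC}$ and $P_\nu^A$ commute. Put $\gamma=q'-t_j+3\delta$ and
\begin{equation}
T_n=\sum_{h_\lambda-h_\nu\leq\gamma}P_\lambda^{AC}P_\nu^A.
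\end{equation}
Permutation invariance gives $\|P_\nu^A\rho_n^A\|\leq\mathrm{poly}(n)2^{-nh_\nu}$. Therefore $\Tr[T_n(\rho_n^A\otimes I)]\leq\mathrm{poly}(n)2^{n\gamma}$.

For the error of this test we use the constrained de Finetti argument of \cite{lw}. The state $\rho_n$ has a purification $\zeta$ in the symmetric subspace of $(V\otimes V)^{\otimes n}$, whose dimension $d_n$ is polynomial in $n$. Integrating over unit vectors $\varphi$, we have $\zeta=d_n\int\langle\varphi^{\otimes n}|\zeta\rangle\varphi^{\otimes n}d\varphi$. Since $\Gamma_j\zeta=\zeta$, the triangle inequality yields
\begin{align}
&\Tr[\rho_n(I-T_n)]\nonumber\\
&\quad\leq d_n^2\max_\sigma\Tr[\sigma^{\otimes n}\Gamma_j]\,\Tr[\sigma^{\otimes n}(I-T_n)],
\end{align}
with $\sigma$ a state on $V$. If $|\Tr[\sigma O]-t_j|>2\delta$, the first trace is exponentially small by Hoeffding's inequality. Otherwise (\ref{eqn:dual}) gives $a(\sigma)\leq\gamma-\delta$. The second trace is then exponentially small by (\ref{eqn:kw}), Pinsker's inequality and the uniform continuity of entropy. Both estimates are uniform in $\sigma$. Thus (\ref{eqn:test}) holds, proving (\ref{eqn:goal}).
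\end{IEEEproof}

If $B$ is trivial, the constraint in (\ref{eqn:qv}) is $\sigma^C=\tau^C$, and $q_V=\frac12\max_\sigma I(C:R)$. Taking $V$ to be the range of a channel's Stinespring isometry recovers the reverse Shannon rate of \cite{qrst,bcr}. With side information at Bob, i.i.d.\ inputs no longer determine the rate.

\begin{corollary}
\label{subgap}
For each $N$ there is a subspace $V$, with $C$ consisting of $N$ qubits, on which every i.i.d.\ source has $Q\leq1$, while $q_V=N$.
\end{corollary}
\begin{IEEEproof}
Let one site consist of $N$ copies of the system in Corollary \ref{stair}. Let $|\mathsf{a}\rangle=|\Phi\rangle^{AC}|\bot\rangle^B$ and $|\mathsf{b}\rangle=|\Phi\rangle^{BC}|\bot\rangle^A$. Take $V$ to be the span of
\begin{align}
u_i&=|\mathsf{a}\rangle^{\otimes i}|\mathsf{b}\rangle^{\otimes(N-i)},\\
v_{i,c}&=|\mathsf{a}\rangle^{\otimes(i-1)}|\bot,\bot,c\rangle|\mathsf{b}\rangle^{\otimes(N-i)},
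\end{align}
with $0\leq i\leq N$ in the first line, and $1\leq i\leq N$, $c\in\{0,1\}$ in the second. The equal mixture of $v_{i,0}$ and $v_{i,1}$ shares its $AC$ marginal with $u_{i-1}$ and its $BC$ marginal with $u_i$. Hence $u_0$ and $u_N$ agree on $\mathcal{O}$. As $a(u_0)=b(u_N)=N=\log\dim C$, we have $q_V=N$.

Let $n_A$ and $n_B$ count the unerased qutrits of $A$ and $B$. Measuring $n_A$ cannot decrease $S(C|A)$. For a state on $V$, the outcome $i$ leaves $i$ qubits of $C$ maximally entangled with $A$. Hence $a(\sigma)\leq N-2\Tr[\sigma n_A]$, and likewise for $b$. Since $n_A+n_B\geq N-1$ on $V$, we obtain $a+b\leq2$.
\end{IEEEproof}

\subsection{Sublinear Feedback}

The excess cost arises because Bob must erase the label of the branch in Lemma \ref{combine} using $BC$ alone. He can erase it if he may borrow a few copies of $A$. Backward communication is used for a related purpose in \cite{qrst}, where embezzling states can replace it. Here they cannot.

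\begin{proposition}
\label{feedback}
Let $k_n\rightarrow\infty$ with $k_n=o(n)$, and allow Bob one final message of dimension $(\dim A)^{k_n}$. Then every rate above $\frac12\esssup(a+b)$ is achievable for a stationary source. Every rate above $\frac12\max_\sigma[a(\sigma)+b(\sigma)]$, with $\sigma$ ranging over states on $V$, is achievable uniformly on $V^{\otimes n}$.
\end{proposition}
\begin{IEEEproof}
After her operation, Alice adds to her message the $A$ systems at a set $J$ of $k_n$ sites. Bob returns them after his operation. The forward rate is unchanged, and the operators $N_j$ in Lemma \ref{combine} may now act on these systems too.

For a stationary source let $J$ be the first $k_n$ sites. In the first part of the proof of Proposition \ref{rate}, partition by the value of $a$ instead of $\bar a$, with $q^*$ replaced by $\frac12\esssup(a+b)$. The resulting indicators $\alpha_j=\beta_j$ are $\mathcal{F}_{AC}$-measurable and satisfy the support conditions of Definition \ref{gdef}. The achievability proof of Proposition \ref{fidelity} applies with $N_{j,n}=L_{j,k_n}\sim\beta_j$, and gives fidelity tending to $1$.

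For a subspace, repeat the proof of Proposition \ref{subspace} with $\mathcal{O}_{AC}$ in place of $\mathcal{O}$. The constraint becomes $\sigma^{AC}=\tau^{AC}$, so (\ref{eqn:qv}) becomes $\frac12\max(a+b)$. Let $O_J$ and $O_J^{AC}$ be averages over $J$. Use $O_J^{AC}$ in place of $O_n^{BC}$ in (\ref{eqn:assembled}), and average over uniformly random $J$ by means of a shared label. The estimate (\ref{eqn:macro}) holds for $O_J^{AC}$ and $O_J$, uniformly in $J$. The copies of $O$ at different sites commute, so Chebyshev's inequality for sampling without replacement, applied in their joint eigenbasis, gives $\|\mathbb{E}_Jw_j(O_J)-w_j(O_n)\|\rightarrow0$. Hence (\ref{eqn:uniform}) follows as before.
\end{IEEEproof}

\section{Discussion}

For stationary sources with trivial common part, the sum $\oS(C|A)+\oS(C|B)$ is exactly twice the one-way cost of redistribution. Taking the two worst cases separately reflects an actual constraint. The entanglement consumed by a faithful protocol must have a distribution that is determined both by $AC$ and by $BC$, so it can adapt only to their common part. This holds for every finite-dimensional shared state, including embezzling states.

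The converse uses one-way communication and fidelity with a purification of the entire block. That criterion forbids leaving a record of the ergodic component in the discarded systems. It is stronger than requiring high fidelity on each component separately, and our lower bounds are not claimed for the weaker requirement. For an individual nonstationary source, Proposition \ref{known} and Lemmas \ref{converse} and \ref{combine} still give bounds, but we have not shown that they meet.

\end{document}
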